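# Exact Maximum Likelihood Classification in Sensor Networks in log log N Rounds of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—** Each of $N$ sensors measures a common parameter in $\mathbb R^d$ with Gaussian noise, whose level is drawn independently from a known finite distribution. The sensors must estimate the parameter and classify their own noise levels. For a scalar parameter and two levels, input driven consensus is known to reach a local maximum of the joint likelihood. We determine the communication needed to reach the *global* maximum, for a fixed model with a nonconstant classification rule and $N\to\infty$. We give an algorithm that, with high probability, finds and certifies it in $O(\log\log N)$ rounds of network averaging of polylogarithmic size. We prove that this order is necessary, even for a local maximum. For a scalar parameter in a known interval, $r$ rounds require and suffice with $N^{1/(2^r-1)}$ bits per round, up to logarithmic factors. On networks of diameter $D\ge\log^dN$, with identifiers and $O(\log N)$-bit messages, the optimal time for the worst topology is $\Theta(D\log(2+\log_DN))$. It is attained without knowledge of the network.

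## I. INTRODUCTION

A sensor can judge its own reliability only by comparing its measurement with an estimate of the measured quantity. A good estimate, in turn, must discount the unreliable sensors. Fagnani, Fosson and Ravazzi [1] formulated this coupled task as a maximum likelihood (ML) problem in one continuous and $N$ discrete variables, and asked for a distributed algorithm that solves it.

Their Input Driven Consensus Algorithm (IDCA) converges to a local maximum, with error $O(\gamma^{(t)})$ for a non-summable step size $\gamma^{(t)}$. In [2] they showed that all local maxima approach the true parameter as $N\to\infty$. Neither result says that the ML solution is found.

IDCA was designed to avoid the repeated network averages of distributed expectation-maximization (EM). This suggests two questions. Can the network solve the ML problem exactly at low cost? How many successive averages does the problem itself require? We answer both, for any fixed dimension and number of sensor types.

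### A. Relation to prior literature

*1) Distributed classification and optimization:* Besides [1], [2], consensus methods for detecting defective sensors and for clustering appear in [3], [4]. Their guarantees concern stationary points or asymptotic statistical accuracy. Polynomial approximation gives $\varepsilon$-global optima of univariate objectives over networks [5]. We seek the exact discrete optimum. Our certificate is a covering argument in the tradition of [6].

*2) Searching and selection:* Interpolation search locates a key in a random table with $\log_2\log N$ probes, which is optimal [7]. Our upper bound uses the same mechanism. The median of a randomly ordered stream takes $\Theta(\log\log N)$ passes with polylogarithmic memory [8], [9]. Distributed selection from worst-case data takes time $\Theta(D\log_DN)$ for a natural class of algorithms [10]. The lower bound in [7] restricts the queries, and those in [8]–[10] use specially constructed data. Ours allows arbitrary messages and holds for independent samples from the statistical model.

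*3) Proof techniques:* The alternation between two parties in our lower bound follows the pattern of pointer chasing [11]. The passage to networks uses a long path, as in [12]. Rounding is handled by an isolation argument [13].

### B. Contribution and outline

We give an exact algorithm with a certificate (Theorem 1) and a lower bound for all averaging schemes (Theorem 2). For a scalar parameter their exponents agree for every number of rounds. In that case the global maximum costs no more than a local one, up to logarithmic factors. Theorem 4 gives the corresponding result for message-passing protocols.

Section II states the problem, and Section III presents the algorithm and the theorems. Section IV gives examples and Section V concludes. All proofs are in the Appendix.

## II. PROBLEM STATEMENT

### A. The model

Sensor $i\in\{1,\dots,N\}$ observes
$$y_i=\theta^\star+T_i^\star n_i\in\mathbb R^d .$$
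The $n_i$ are standard Gaussian vectors. The types $T_i^\star$ follow a known distribution $p$ on a finite set of positive numbers. All these variables are independent. The density $f$ of $y_i-\theta^\star$ is smooth and radially decreasing. The model of [1] has $d=1$ and two types.

We assume $|\theta^\star|\le1$. If no such bound is known, a preliminary computation of the mean $\bar y$ recenters the data.

We write $\ell=\ln N$, and $\mathbb B(x,\rho)$ for the closed Euclidean ball. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$ and $p$. Probabilistic statements hold for $N$ larger than such a constant.

### B. ML-estimator

The *ML solution* $(\hat\theta^{\rm ML},\hat T^{\rm ML})$ maximizes
$$L(\theta,T)=-\sum_{i}\left(\frac{|y_i-\theta|^2}{2T_i^2}+\ln\frac{T_i^d}{p(T_i)}\right).$$
For fixed $T$, the maximizer is $\hat\theta(T)=\sum_iy_iT_i^{-2}/\sum_iT_i^{-2}$. For fixed $\theta$, let $\hat T_i(\theta)$ be the best type for sensor $i$, with ties resolved towards the larger type. Then $\hat T_i(\theta)^{-2}=w(|y_i-\theta|)$, where
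$$w(t)=b+\sum_{m=1}^Mg_m\mathbf 1\{t<\delta_m\},\qquad b,g_m>0,\quad 0<\delta_1<\dots<\delta_M .$$
We assume $M\ge1$, since otherwise there is nothing to classify. Types that this rule never selects are dropped from the maximization, which leaves its value unchanged. Put $a=w(0)$ and $\delta=\delta_M$.

Let $\chi(u)=(w(|u|)-b)u$. This function is bounded and vanishes outside $\mathbb B(0,\delta)$. The *score* is
$$S(\theta)=\sum_iw(|y_i-\theta|)(y_i-\theta)=bN(\bar y-\theta)+\sum_i\chi(y_i-\theta).\tag{1}$$
A labeling is *stationary* if it equals $\hat T(z)$ for a zero $z$ of $S$, that is, a point with $z=\hat\theta(\hat T(z))$. Every local maximum of $\max_TL(\cdot,T)$ is a zero of $S$. So are the fixed points of Hard-EM and the limits of IDCA [2, Theorem 4.1].

### C. Performance metrics

An *$(r,B)$-scheme* has $r$ rounds. In each round every sensor contributes an element of an abelian group of order at most $2^B$, and the sum is announced to all. The typical contribution is a vector of integer counters with $B$ bits in total. A sensor's contributions and final label are arbitrary measurable functions of its index, its measurement, the earlier sums and random seeds. Local computation is not charged.

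For counters of $O(\ell)$ bits, a round is one run of average consensus. Suppose the sensors know $N$ and use a symmetric stochastic matrix whose nontrivial eigenvalues have modulus at most a known $\lambda<1$. Then $O(\ell/(1-\lambda))$ iterations, followed by rounding, give the exact sums. This is the recursion of IDCA with $\gamma^{(t)}=1$ at the start of a round and $\gamma^{(t)}=0$ within it.

We also consider *protocols* on a connected undirected graph. Here sensors have distinct $O(\ell)$-bit identifiers, and each link carries $O(\ell)$ bits in each direction per synchronous step.

The *rounded measurements* are obtained by clipping each coordinate to $[-N,N]$ and rounding it to a multiple of $N^{-6}$.

## III. INTERPOLATE-AND-CERTIFY ALGORITHM

### A. Description of the algorithm

To *probe* a point $v$, each sensor computes $\hat T_i(v)$. For each type, the network then sums $1$, $y_i$ and $|y_i|^2$ over the sensors with that label. These sums determine $\bar y$, $S(v)$ and the function $L(\cdot,\hat T(v))$. Many probes can share a round.

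Let $\sigma(x)=\mathbb E\,S(\theta^\star+x)/N$, a known function that does not depend on $\theta^\star$. Lemma 6 provides a Lipschitz map $\tau$ with $\tau(\sigma(x))=x$ for small $x$. A probe at distance $s/N$ from a zero of $S$ predicts that zero to within roughly $\sqrt s/N$. The algorithm repeats this prediction, and then inspects the small region that remains.

Let $R=\sup|\chi|/b$. The constant $h_0$ comes from Lemma 5. A large constant $A$ and a small constant $\varepsilon$ are fixed in the Appendix.

---

**Interpolate-and-Certify Algorithm (IAC) with $r$ rounds**

1) Set $q=N^{1/(2^r-1)}$, $\theta^{(0)}=0$, $\rho_0=2$, and $\rho_j=A\ell\,q^{2^{r-j}-1}/N$ for $1\le j<r$.

2) For $j=0,\dots,r-2$, probe a $\rho_j/(Aq)$-net of $\mathbb B(\theta^{(j)},\rho_j)$ with $O(q^d)$ points. Take the probe $v$ with the smallest $|S(v)|$ and set
$$\theta^{(j+1)}=v-\tau(S(v)/N).$$

3) Put $\theta^\circ=\theta^{(r-1)}$ and $\rho=4\rho_{r-1}$. In the last round, probe:
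   - an $h_0/(2N)$-net of $\mathbb B(\theta^\circ,\rho)$ with $O((q\ell)^d)$ points;
   - $O(\ell)$ points of $\mathbb B(\theta^\circ,4R)$, placed on dyadic shells, such that every $u$ with $\rho/2\le|u-\theta^\circ|\le4R$ is within $\varepsilon|u-\theta^\circ|$ of one of them.

4) Test whether every $u\in\mathbb B(\bar y,R)\setminus\mathbb B(\theta^\circ,\rho)$ satisfies, for some probe $v$,
$$\langle S(v),u-v\rangle>aN|u-v|^2.\tag{2}$$
If not, report failure. Otherwise take the probe $v$ that maximizes $\max_\theta L(\theta,\hat T(v))$, and output $\hat T(v)$ and $\hat\theta(\hat T(v))$.

---

### B. Correctness and optimality

**Theorem 1:** Let $r\ge1$.

1) For every data set, if the test passes, the output of IAC is a global maximizer of $L$.
2) Under the model, the test passes with probability at least $1-N^{-2}$.
3) Run on the rounded measurements, IAC is an $(r,B)$-scheme with
$$B\le C\,N^{d/(2^r-1)}\,\ell^{d+1}.$$
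With probability at least $1-CN^{-2}$, it passes the test and outputs the ML labeling of the unrounded data, together with $\hat\theta^{\rm ML}$ up to an error $CN^{-6}$.

The lower bound applies even to the easier task of finding a stationary labeling.

**Theorem 2:** Let $r\ge1$ and $B\ge0$ satisfy
$$(B+1)\,\ell^{5d+9}\le N^{1/(2^{dr}-1)}.\tag{3}$$
For every $(r,B)$-scheme there is a $\theta^\star$, with $|\theta^\star|\le1$, for which the output is a stationary labeling with probability at most $C/\sqrt\ell$.

Say that a scheme *solves* the problem if, for every $|\theta^\star|\le1$, it outputs $\hat T^{\rm ML}$ with probability at least $1/2$.

**Corollary 3:** For $\ell^{d+2}\le B\le N$, the least number $r^*$ of rounds that solves the problem satisfies
$$\frac1d\log_2\frac{\ln N}{\ln B}-C\ \le\ r^*\ \le\ \log_2\frac{\ln N}{\ln B}+C .$$
For $d=1$, the least $B$ that solves it in $r$ rounds lies between $N^{1/(2^r-1)}\ell^{-14}-1$ and $CN^{1/(2^r-1)}\ell^2$. Both statements remain true if any stationary labeling is accepted.

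A protocol may interleave communication and classification, as IDCA does. For the worst topology, this gains at most a constant factor. Put
$$\Phi(D)=D\ln\Big(2+\frac{\ln N}{\ln D}\Big).$$

**Theorem 4:** The following holds, with constants that may also depend on the constant in the link capacity.

1) There is a protocol, using no knowledge of $N$ or of the graph, that always terminates with an ML labeling of the rounded measurements. This is $\hat T^{\rm ML}$ with probability at least $1-CN^{-2}$. On every graph of diameter $D$, its expected time is $O(\Phi(\max\{D,\ell^d\}))$.
2) For every integer $D$ with $\ell^d\le D\le N/2$, there is an $N$-node graph of maximum degree three and diameter $\Theta(D)$ with the following property. If the labels of a protocol at step $t$ are stationary with probability at least $1/4$ for every $|\theta^\star|\le1$, then $t\ge c\,\Phi(D)$.

## IV. EXAMPLES

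Consider the scalar model of [1]. Up to logarithmic factors, Corollary 3 gives the following costs.

| Rounds | 1 | 2 | 3 | 4 | $\lceil\log_2\ln N\rceil$ |
|---|---|---|---|---|---|
| Bits per round | $N$ | $N^{1/3}$ | $N^{1/7}$ | $N^{1/15}$ | $1$ |

On a ring or a square grid, $\ln N/\ln D$ is bounded. The exact ML labeling is then found in $O(D)$ expected steps, the order of a single broadcast. On the grid this is $O(\sqrt N)$, whereas collecting the measurements at one node takes $\Omega(N)$ steps.

On any graph of logarithmic diameter, $O(\log N\log\log N)$ expected steps suffice. Two binary trees joined by a path of length $\lceil\ln N\rceil$ require this order, although they compute an average in $O(\log N)$ steps.

## V. CONCLUDING REMARKS

The optimization problem posed in [1] can be solved exactly, with a certificate, in $\Theta(\log\log N)$ averaging rounds of polylogarithmic size.

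The lower bounds concern exact optimization: an estimate of $\theta^\star$ with error of order $N^{-1/2}$ needs only one average. The network lower bound is for particular graphs, and other topologies may allow faster protocols. For $d\ge2$ we obtain the order of the number of rounds, but the exponents in Theorems 1 and 2 differ. Closing that gap and treating an unknown distribution $p$ remain open.

## APPENDIX

### PROOF OF THEOREM 1

We first establish the deterministic facts behind the certificate. We then approximate the score around its zeros, follow the iterations, and account for rounding.

**1) The certificate.**

**Lemma 5:** There is $h_0>0$ such that the following holds for every data set.

(i) Every zero $z$ of $S$ lies in $\mathbb B(\bar y,R)$.

(ii) For every zero $z$ and every $v$, $\langle S(v),z-v\rangle\le aN|z-v|^2$.

(iii) If $(z,T)$ maximizes $L$, then $T=\hat T(v)$ whenever $|v-z|<h_0/N$. In particular, $S(z)=0$.

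*Proof:* Part (i) follows from (1).

The function $\max_TL(\theta,T)+aN|\theta|^2/2$ is a maximum of convex quadratics, and $S(\theta)+aN\theta$ is a subgradient of it. Monotonicity of subgradients gives (ii).

For (iii), let $\varepsilon_0$ be half the minimum of $\delta_1$ and the gaps between thresholds. Suppose $t=|y_i-z|$ satisfies $|t-\delta_m|<\varepsilon_0$. Then $T_i$ is one of the two types that meet at $\delta_m$. Exchanging it for the other lowers $L(z,T)$ by $g_m|t^2-\delta_m^2|/2$. It also changes the gradient in $\theta$ from zero to a vector of norm $g_mt$. Refitting $\theta$ therefore gains at least $g_m^2t^2/(2aN)$. By optimality,
$$|t-\delta_m|\ge\frac{g_mt^2}{aN(t+\delta_m)}\ge\frac{g_m\delta_m}{6aN}.$$
Take $h_0=\min\{\varepsilon_0,\min_mg_m\delta_m/(6a)\}$. Every $|y_i-z|$ is then at distance at least $h_0/N$ from every threshold, which proves (iii). ∎

Suppose the test passes, and let $(z,T)$ maximize $L$. By Lemma 5, $z$ is a zero and lies in $\mathbb B(\theta^\circ,\rho)$. Some probe $v$ is within $h_0/(2N)$ of $z$, so $\hat T(v)=T$. The best probe therefore attains the global maximum. This proves part 1).

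**2) The score around its zeros.**

**Lemma 6:** The map $\sigma$ has bounded first and second derivatives, $\sigma(0)=0$, and $\langle\sigma(x),x\rangle\le-b|x|^2$. There are $\eta>0$ and a Lipschitz map $\tau:\mathbb R^d\to\mathbb R^d$ with $\tau(\sigma(x))=x$ for $|x|\le\eta$.

*Proof:* We have $\sigma(x)=-bx+\int\chi(u)f(x+u)\,du$. This gives the derivative bounds, and $\sigma(0)=0$ by symmetry. Moreover,
$$\int\langle\chi(u),x\rangle f(x+u)\,du=\frac12\int(w(|u|)-b)\langle u,x\rangle\,[f(x+u)-f(x-u)]\,du\le0,$$
because $f$ is radially decreasing. Hence $\langle\sigma(x),x\rangle\le-b|x|^2$, and the derivative of $\sigma$ at $0$ is invertible. Let $\tau$ be a Lipschitz extension of a local inverse. ∎

**Lemma 7:** With probability at least $1-N^{-2}$, all $|y_i|\le N$ and the following holds. Let $S'$ be the score of any data $y'$ with $\max_i|y_i'-y_i|\le1/N$. For every zero $z$ of $S'$ and every $v\in\mathbb B(\theta^\star,4R+12)$,
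$$|z-\theta^\star|\le C\sqrt{\ell/N},\qquad |S'(v)-N\sigma(v-z)|\le C\sqrt{\ell\,(N|v-z|+\ell)}.\tag{4}$$

*Proof:* Let $Z(u)=S(u)-N\sigma(u-\theta^\star)$. By (1), $Z(u)$ is $bN(\bar y-\theta^\star)$ plus a centered sum of the bounded vectors $\chi(y_i-u)$.

We have $|\chi(y_i-u)-\chi(y_i-v)|\le a|u-v|$ unless $|y_i-u|$ is within $|u-v|$ of a threshold. For $u,v$ in a fixed ball, that event has probability at most $C|u-v|$. So the difference has second moment at most $C|u-v|$.

Apply Bernstein's inequality, Gaussian tail bounds, and a union bound over the points of $N^{-1}\mathbb Z^d$ in $\mathbb B(\theta^\star,4R+13)$. With the stated probability, all $|y_i|\le N$, $|\bar y-\theta^\star|\le C\sqrt{\ell/N}$, and all these grid points $u,v$ satisfy
$$|Z(u)|\le C\sqrt{N\ell},\qquad|Z(u)-Z(v)|\le C\sqrt{\ell(N|u-v|+\ell)}.\tag{5}$$
In the same way we may require that, for each grid point $u$, at most $C\ell$ of the distances $|y_i-u|$ are within $(1+\sqrt d)/N$ of a threshold. Moving to the nearest grid point and replacing $y'$ by $y$ then changes the score by at most $C\ell$. Hence (5) extends to $S'$ and to all points of $\mathbb B(\theta^\star,4R+12)$.

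By Lemma 5(i), $z$ lies in this ball. Thus $bN|z-\theta^\star|\le N|\sigma(z-\theta^\star)|\le C\sqrt{N\ell}$. The bound on second derivatives gives
$$N|\sigma(v-\theta^\star)-\sigma(z-\theta^\star)-\sigma(v-z)|\le CN|v-z|\,|z-\theta^\star|\le C\sqrt{N\ell\,|v-z|}.$$
Together with (5) for the pair $v,z$, this proves (4). ∎

Call the sample *regular* on the event of Lemma 7. We now drop the prime. Lemma 6 and (4) give a constant $C_0$ such that
$$|S(v)|\le C(N|v-z|+\ell),\tag{6}$$
$$\langle S(v),z-v\rangle\ge\tfrac b2N|v-z|^2\quad\text{if }|v-z|\ge C_0\ell/N.\tag{7}$$

**3) The iterations.** Fix a regular sample, rounded or not, and a zero $z$. We show that $|\theta^{(j)}-z|\le\rho_j$ for all $j<r$. This holds for $j=0$. All radii satisfy $\rho_j\le2$, so the probes below stay in the range of Lemma 7.

Assume the claim for $j$, and put $\Delta=\rho_j/(Aq)$. Then $\Delta\le2/A$ and $N\Delta\le\ell q^{2^{r-j}-2}$. Some probe is within $\Delta$ of $z$. By (6) and (7), the selected probe $v$ satisfies $|v-z|\le C(\Delta+\ell/N)$, which is at most $\eta$ if $A$ is large. Hence $z=v-\tau(\sigma(v-z))$, and (4) gives
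$$|\theta^{(j+1)}-z|\le\frac CN\sqrt{\ell(N\Delta+\ell)}\le\frac{C'\ell}N\,q^{2^{r-j-1}-1}.$$
The constant $C'$ depends on neither $A$ nor $r$. Taking also $A\ge\max\{C',C_0\}$ completes the induction.

We now verify the test. Let $u\in\mathbb B(\bar y,R)$ with $|u-\theta^\circ|>\rho$, and put $t=|u-z|$. Since $|\theta^\circ-z|\le\rho/4$, we have $3\rho/4\le t\le2R$.

Let $\kappa=b/(8a)$ and define $v_0$ by $u=(1-\kappa)v_0+\kappa z$. Then $t\le|v_0-z|\le8t/7$, so $\rho/2\le|v_0-\theta^\circ|\le2t\le4R$. There is therefore a probe $v$ with $|v-v_0|\le2\varepsilon t$.

For $\varepsilon\le1/4$, the distance $s=|v-z|$ satisfies $s\ge t/2\ge C_0\ell/N$. Also $u-v=\kappa(z-v)+e$ with $|e|\le4\varepsilon s$. By (6) and (7),
$$\langle S(v),u-v\rangle-aN|u-v|^2\ge Ns^2\left(\frac{\kappa b}2-C\varepsilon-2a\kappa^2-32a\varepsilon^2\right).$$
Since $2a\kappa^2=\kappa b/4$, the right side is positive for a small constant $\varepsilon$. So (2) holds, and the test passes on every regular sample. This proves part 2).

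**4) Rounding.** After scaling, a probe of the rounded data $y'$ consists of $O(1)$ integers of $O(\ell)$ bits. This gives the bound on $B$. It remains to compare ML labelings $T$ of $y$ and $T'$ of $y'$.

Fix a small constant $\varepsilon_1$, and let $V(T)=\max_{|\theta-\theta^\star|\le\varepsilon_1}L(\theta,T)$, computed from $y$. On a regular sample, both ML estimates lie in this ball, and rounding changes $V$ by at most $CN^{-4}$. Hence $V(T)$ and $V(T')$ are both within $CN^{-4}$ of $\max V$.

Suppose $T_i\ne T_i'$. By Lemma 5(iii), $s=|y_i-\theta^\star|$ is within $2\varepsilon_1$ of some $\delta_m$, and $T_i,T_i'$ are the two types meeting there. Let $F$ be the maximum of $V$ with sensor $i$ forced to the inner type, minus its maximum with the outer type. Then $|F|\le CN^{-4}$.

Fix the other measurements and the direction of $y_i-\theta^\star$. Let $w_+>w_-$ be the weights of the two types. As $s$ grows, the first maximum decreases at rate at least $w_+(s-\varepsilon_1)$, and the second at rate at most $w_-(s+\varepsilon_1)$. For small $\varepsilon_1$, $F$ therefore decreases at rate at least $c$ on $|s-\delta_m|\le2\varepsilon_1$.

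The conditional density of $s$ is bounded. So the probability that $s$ is in this interval and $|F|\le CN^{-4}$ is $O(N^{-4})$. A union bound over $i$ and $m$ shows that $T=T'$ with probability $1-O(N^{-2})$. In that case the two weighted means differ by $O(N^{-6})$. ∎

### PROOF OF THEOREM 2

We isolate two groups of sensors whose measurements carry no information on $\theta^\star$ but still move the zeros of $S$. We show that short messages make a group's contribution to $S$ predictable at only a few points. We then show that neither group can choose those points to include a zero.

We use the Kolmogorov–Rogozin inequality [14] in the following form. Let $X_1,\dots,X_n$ be i.i.d. real variables, and suppose that each closed interval of length $s$ contains $X_1$ with probability at most $1-\vartheta$. Then each such interval contains $\sum_iX_i$ with probability at most $C/\sqrt{n\vartheta}$, where $C$ is absolute.

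**1) Two hidden groups.** Let $\eta_0=\min\{1,\delta\}/4$, and draw $\theta^\star$ uniformly from $\mathbb B(0,\eta_0)$. Put
$$W=\mathbb B(0,\delta+1),\qquad\Theta=\mathbb B(0,2\eta_0)\cap N^{-1}\mathbb Z^d .$$
There is a constant $p_0\in(0,1)$ such that $f(y-\theta^\star)\ge p_0/\mathrm{vol}(W)$ for all $y\in W$ and all these $\theta^\star$. So a measurement can be generated by tossing a coin. With probability $p_0$ the sensor is *hidden* and its measurement is uniform on $W$. Otherwise the measurement is drawn from a residual law.

Fix disjoint sets $\mathcal V_1,\mathcal V_2$ of at least $N/4$ sensors each. Groups 1 and 2 are their hidden members, with measurements $Y_1,Y_2$. Let $Y_0$ collect all other measurements, and let $\omega$ collect the coins and all random seeds. Given $\omega$, the variables $Y_1$, $Y_2$ and $(\theta^\star,Y_0)$ are independent. Except with probability $e^{-cN}$, both groups have at least $p_0N/8$ members, and we consider only such $\omega$.

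An *$(r,B)$-dialogue* has $r$ rounds. In each round the two groups simultaneously announce $B$ bits each. A group's announcement depends on $\omega$, its own measurements and the earlier announcements. From the second round on, it may also depend on $Y_0$. At the end, group 1 labels its members using $\omega,Y_0,Y_1$ and all announcements. The dialogue *succeeds* if these labels agree with some stationary labeling.

**Proposition 8:** Under (3), every $(r,B)$-dialogue succeeds with probability at most $C/\sqrt\ell$.

An $(r,B)$-scheme yields an $(r,B)$-dialogue in which each group announces the sum of its members' contributions. Indeed, these announcements, $\omega$ and $Y_0$ determine the network sums inductively. Since the probability in Proposition 8 is an average over $\theta^\star$, the proposition implies Theorem 2.

**2) Few points are predictable.** Fix $\omega$ and one group, with measurements $Y$. Let $U(x)=\sum_i\chi(y_i-x)$, summed over the group. Let $G$ be the event that at least $c_1N$ of its measurements lie outside $\mathbb B(0,\delta+1/2)$. For a small constant $c_1$, $G$ fails with probability at most $e^{-cN}$.

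Given a set $\mathcal A$ of values of $Y$, call $x\in\Theta$ *$h$-heavy for $\mathcal A$* if some integer translate $J$ of $[0,1)^d$ satisfies
$$\mathbb P(U(x)\in J,\ G\mid Y\in\mathcal A)>1/h .$$

**Lemma 9:** Let $K\ge1$ be an integer and $h\ge1$. If $\mathbb P(Y\in\mathcal A)\ge e^{-K}$, then at most $(CKh^2)^{2^{d-1}}$ points are $h$-heavy for $\mathcal A$.

*Proof:* Call a sequence of distinct points a *chain* if it is weakly monotone in each coordinate. By the Erdős–Szekeres theorem, any $n$ real numbers have a monotone subsequence of length at least $\sqrt n$. Sort by the first coordinate and apply this fact to each of the others. Any $n$ points then contain a chain of length at least $n^{1/2^{d-1}}$. It suffices to bound the length of a chain of heavy points by $CKh^2$.

Let $x_1,\dots,x_{Km}$ be such a chain, with cubes $J_k$. After reflections, assume that all coordinates are nondecreasing. For $k>j$ we have $\|x_k-x_j\|_1\ge(k-j)/N$. In particular, $Km\le CN$.

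Let $\mathcal F_k$ reveal the indices and values of the measurements in $W_k=\bigcup_{i\le k}\mathbb B(x_i,\delta)$. Let $I_k$ indicate that $U(x_k)\in J_k$ and that at least $c_1N$ measurements lie outside $W_k$. Then $I_k$ is $\mathcal F_k$-measurable. We claim that
$$\mathbb E[I_k\mid\mathcal F_j]\le C/\sqrt{k-j}\qquad(0\le j<k).\tag{8}$$

Given $\mathcal F_j$, the unrevealed measurements are i.i.d. uniform on $W\setminus W_j$. If fewer than $c_1N$ remain, then $I_k=0$. Otherwise, note first that each of them contributes zero to $U(x_k)$ with probability at least $c$.

For $j\ge1$, consider the points $y=x_k+te$, where $e$ is a unit vector with all coordinates at least $1/(2\sqrt d)$ and
$$\delta-\frac{\|x_k-x_j\|_1}{2\sqrt d}<t<\delta .$$
For $i\le j$ we have $|y-x_i|\ge t+\langle e,x_k-x_i\rangle>\delta$, so $y\notin W_j$. Also $t\ge\delta/2$. These points thus fill a volume of at least $c(k-j)/N$ and satisfy $|\chi(y-x_k)|\ge c$. For $j=0$, the shell $\delta/2<|y-x_k|<\delta$ has the same properties.

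Consequently, some coordinate of a single contribution has modulus at least $c$ with probability at least $c(k-j)/N$. The Kolmogorov–Rogozin inequality, with intervals of small constant length, gives (8).

Summing (8) gives $H\le C\sqrt m$ with
$$1+\sum_{j<k\le j+m}\mathbb E[I_k\mid\mathcal F_j]\le H\qquad\text{for all }j.$$
We now use the classical moment argument of Kac and Khas'minskii. Let $Z=I_{j+1}+\dots+I_{j+m}$. Then $Z^n\le n!\sum_{k_1\le\dots\le k_n}I_{k_1}\cdots I_{k_n}$, with indices in the same block. Successive conditioning yields $\mathbb E[Z^n\mid\mathcal F_j]\le n!H^n$, and so $\mathbb E[e^{Z/(2H)}\mid\mathcal F_j]\le2$.

Multiplying over the $K$ consecutive blocks gives $\mathbb E\exp\big(\sum_kI_k/(2H)\big)\le2^K$. By heaviness and Jensen's inequality,
$$\frac{Km}h<\mathbb E\Big[\sum_kI_k\Bigm|Y\in\mathcal A\Big]\le2H\ln\frac{2^K}{\mathbb P(Y\in\mathcal A)}\le CK\sqrt m .$$
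Hence $m\le Ch^2$. ∎

**3) The alternation.** We prove Proposition 8. Note that (3) forces $r\le\log_2\ell$. Let each group append to its first announcement the sum of its measurements, rounded to $\mathbb Z^d$.

For a given group, let $\mathcal A_j$ be the set of its inputs that would produce its actual announcements in rounds $1,\dots,j$. Here $\omega$, $Y_0$ and the other group's announcements before round $j$ are held fixed. Given $\omega,\theta^\star,Y_0$, the input pairs producing a transcript form the product of the two groups' sets. This has two consequences.

(a) Condition on $\omega,\theta^\star,Y_0$, the other group's input and the first $j$ rounds. The group's input then has its original law conditioned on $\mathcal A_j$.

(b) There are at most $2^{2rB}(CN)^{2d}$ transcripts. So, for an integer $K\le C\ell(B+1)$, the realized transcript has conditional probability at least $e^{-K}$, except with probability $1/N$. In that case all sets $\mathcal A_j$ of both groups have probability at least $e^{-K}$.

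Put $X=(B+1)\ell^{4d+6}$ and
$$s_j=\ell^{d+1}X^{2^{d(r+1-j)}-1}\quad(1\le j\le r+1),\qquad h_j=\ell^{d+1}s_{j+1}\quad(1\le j\le r).$$
Assign the indices $r+1,r,\dots,1$ alternately to groups $1,2,1,\dots$. For $j\le r$, let $E_j$ be the set of $h_j$-heavy points for the set $\mathcal A_j$ of the group assigned to $j$. In the situation of (b), Lemma 9 gives
$$|E_j|\le\big(X^{2\cdot2^{d(r-j)}-1}\big)^{2^{d-1}}\le s_j .$$

Let $E_{r+1}$ consist of the points of $\Theta$ within $\sqrt d/N$ of some $\theta$ for which $\hat T(\theta)$ agrees with the output of group 1. To bound its size, take $x,x'\in\Theta$ with $|x-x'|\ge C_2\ell/N$. The region
$$\mathbb B(x,\delta-2\sqrt d/N)\setminus\mathbb B(x',\delta+2\sqrt d/N)$$
has volume at least $c|x-x'|$. For large $C_2$, all these regions contain a measurement of group 1, except with probability $1/N$. Such a measurement is labeled differently near $x$ and near $x'$. Thus $E_{r+1}$ has diameter at most $C_2\ell/N$, and $|E_{r+1}|\le s_{r+1}$.

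Call $x\in\Theta$ *critical* if
$$|S(x)|\le C_3\ell\qquad\text{and}\qquad|x-\theta^\star|\le C_3\sqrt{\ell/N}.$$
By (4) and (6), we can fix $C_3$ so that, on a regular sample, the grid point nearest to any zero is critical. Success on a regular sample therefore puts a critical point in $E_{r+1}$. That point lies either in $E_{j+1}\setminus E_j$ for some $1\le j\le r$, or in $E_1$. We bound the two cases separately.

*A critical point in $E_{j+1}\setminus E_j$.* Condition as in (a), for the group assigned to $j$. This determines $E_j$. It also determines $E_{j+1}$, because it determines the other group's next announcement, or its output if $j=r$.

By (1) and the appended sum, $S(x)-U(x)$ is now known up to $O(1)$. If $x$ is critical, $U(x)$ must therefore lie in one of $C\ell^d$ known unit cubes. For $x\notin E_j$, each cube has probability at most $1/h_j$ jointly with $G$. Restricted to $G$ and to $|E_{j+1}|\le s_{j+1}$, this case has probability at most
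$$s_{j+1}\cdot C\ell^d/h_j=C/\ell .$$

*A critical point in $E_1$.* The set $E_1$ depends only on $\omega$ and the input of its group, since first announcements do not use $Y_0$. Condition on these. The parameter $\theta^\star$ is still uniform, so a given $x$ is within $C_3\sqrt{\ell/N}$ of it with probability at most $C\sqrt{\ell/N}$.

Condition also on $\theta^\star$ and $Y_0$. The other group adds at least $cN$ i.i.d. terms to the first coordinate of $S(x)$. Each term exceeds $c$ with probability at least $c$, and is below $-c$ with probability at least $c$. By the Kolmogorov–Rogozin inequality, $|S(x)|\le C_3\ell$ has probability at most $C\ell/\sqrt N$. Restricted to $|E_1|\le s_1$, this case has probability at most
$$\frac{Cs_1\ell^{3/2}}N=\frac{C\ell^{d+5/2}X^{2^{dr}-1}}N\le\frac C{\sqrt\ell},$$
because (3) states that $(X\ell^{d+3})^{2^{dr}-1}\le N$.

Adding the exceptional events, the probability of success is at most $Cr/\ell+C/\sqrt\ell+C/N=O(\ell^{-1/2})$. ∎

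### PROOFS OF COROLLARY 3 AND THEOREM 4

**1) Corollary 3.** If $B\ge\ell^{d+2}$, then $B/(C\ell^{d+1})\ge B^{1/(d+3)}$. Theorem 1 therefore applies as soon as $2^r-1\ge d(d+3)\ln N/\ln B$. Conversely, the left side of (3) is at most $B^C$, so Theorem 2 forces $2^{dr}\ge\ln N/(C\ln B)$. The statement for $d=1$ restates the two theorems. Since the ML labeling is stationary, all bounds hold for either target. ∎

**2) The protocol.** A leader can be elected in $O(D)$ steps without knowledge of the network [15]. A breadth-first search from the leader, followed by an echo, takes $O(D)$ further steps. It provides a spanning tree, the value of $N$, and the depth of the tree, which is between $D/2$ and $D$. By pipelining along the tree, a round with $k$ probes takes $O(D+k)$ steps.

Let $D'$ be the larger of the depth and $\ell^d$. Run IAC on the rounded data, with the least $r$ such that $q\le\max\{e,D'^{1/d}/\ell\}$. Each round then takes $O(D')$ steps.

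If $D'\ge\ell^{2d}$, then $2^r=O(1+\ln N/\ln D')$. Otherwise $r=O(\ln\ell)$, while $\ln N/\ln D'\ge\ell/(2d\ln\ell)$. In both cases the total time is $O(\Phi(D'))$.

If the test fails, the leader collects all rounded measurements in $O(N)$ steps and solves the problem. It then broadcasts the maximizer to precision $h_0/(2N)$, which determines the labels by Lemma 5(iii). This happens with probability at most $N^{-2}$, so it does not change the order of the expected time. Theorem 1 now gives part 1).

**3) The network lower bound.** Join the roots of two balanced binary trees by a path of $D$ edges, dividing the remaining nodes evenly between the trees. The graph has maximum degree three and diameter $\Theta(D)$. Let $\mathcal V_1,\mathcal V_2$ be the two trees. Each has at least $N/4$ nodes.

Divide time into blocks of $D$ steps. A message that one root sends into the path cannot affect the other root's messages within the same block. We therefore obtain a dialogue as follows. The first round is empty. In round $j+1$, each group announces what its root sends into the path during block $j$. It can compute this from its own measurements, $\omega$, $Y_0$ and the earlier announcements.

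The labels of group 1 at step $t$ depend on the other root's messages only up to step $t-D+1$. Hence $r=\lfloor t/D\rfloor+1$ rounds suffice, with $B=O(D\ell)$. If $t<D$, we may take $r=1$ and $B=0$.

For a protocol that succeeds with probability at least $1/4$, Proposition 8 shows that (3) must fail. This excludes $t<D$. Since $D\ge\ell$, it also gives $2^{dr}\ge\ln N/(C\ln D)$. Therefore
$$t\ge D\max\Big\{1,\ \frac1d\log_2\frac{\ln N}{\ln D}-C\Big\}\ge c\,\Phi(D).\qquad∎$$
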